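\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\ER}{\exists\mathbb{R}}
\newcommand{\EAR}{\exists\forall\mathbb{R}}
\newcommand{\AER}{\forall\exists\mathbb{R}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\llm}{\operatorname{llm}}

\begin{document}

\title{Largest Local Minima and Isolated Real Zeros\\ Are $\EAR$-Complete}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The exact complexity of the largest local minimum, one of the three extrema sought by triality theory, is determined. This problem is complete for the existential-universal theory of the reals, one level above global optimization. It stays complete for least squares problems with quadratic residuals in which the global minimizer is unique and known, and there is no canonical duality gap. Hence, unless the real hierarchy collapses, the largest local minimum cannot be approximated in polynomial time even with an oracle for global optimization. The same completeness holds for the existence of a local minimizer, or of a strict one, of a quartic polynomial; these problems were known to be NP-hard. The proof rests on an isolation theorem, which shows that the existence of an isolated real solution of quadratic equations is complete for the same class. This closes, in the bit model, a gap left by B\"urgisser and Cucker in 2009. For quadratic programming the corresponding problems are shown to be $\Sigma_2^p$-complete.
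\end{abstract}

\section{Introduction}

We study the canonical problem of Gao and Wu \cite{GaoWu},
\begin{equation}\label{P}
(\calP):\quad {\rm ext}\Big\{\Pi(x)=V(\Lambda(x))+\tfrac12\la x,Ax\ra-\la x,f\ra\ \Big|\ x\in\R^n\Big\},
\end{equation}
where $\Lambda(x)=\{\frac12x^TB^kx+b_k^Tx\}:\R^n\to\R^m$ is quadratic and $V$ is strictly convex. The symbol ``ext'' asks for the global minimum, the largest local minimum and the largest local maximum. We need only the simplest nonconvex case:
\begin{itemize}
\item[(H1)] $V(\xi)=\frac12\sum_{k=1}^m\alpha_k(\xi_k-d_k)^2$ with all $\alpha_k>0$.
\item[(H2)] The data $A,f,B^k,b_k,\alpha_k,d_k$ are rational and written in binary.
\end{itemize}

\begin{definition}[Largest Local Minimum]
The \emph{largest local minimum} $\llm(\Pi)$ of a polynomial $\Pi$ is the largest value it takes at a local minimizer, or $-\infty$ if there is none. A local minimizer is \emph{spurious} if it is not global. A \emph{second-order point} is a critical point with positive semidefinite Hessian.
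\end{definition}

A polynomial has finitely many critical values, so $\llm(\Pi)$ is well defined. In mechanics it is the energy of the highest metastable state. In computation it is the worst outcome of exact local search, and $\llm(\Pi)=\min\Pi$ says that there are no spurious local minimizers. Gao and Wu stress that the largest local extrema are not obtained by simply restating the task as a global minimization \cite[Section~6]{GaoWu}. This raises the question of how much harder they are.

The known lower bounds place these problems no higher than global optimization. Murty and Kabadi \cite{MK} proved that it is NP-hard to test whether a given point is a local minimizer. Ahmadi and Zhang \cite{AZ1} answered a question of Pardalos and Vavasis \cite{PV} by showing that a local minimizer of a quadratic function over a polytope is NP-hard to find; see \cite{Landscape} for a recent refinement. They also proved that the existence of a local minimizer, or of a strict one, is NP-hard to decide for quartics and for quadratic programs. For cubics, existence reduces to semidefinite programming \cite{AZ2}. Nie \cite{Nie} gave a semidefinite procedure for listing local minimum values. In real algebraic geometry, B\"urgisser and Cucker \cite{BC} considered the related problem of whether a semialgebraic set has an isolated point. Their lower bound is at the first level of quantifier alternation and their upper bound at the second. To our knowledge, the exact complexity of none of these existence problems has been determined.

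The purpose of this paper is to show that they are all complete for the second level, and that the same is true of the largest local minimum in $(\calP)$. Section~2 states the problem and the published results that we use. Section~3 proves the isolation theorem. Section~4 turns isolated zeros into spurious local minimizers and removes all unwanted ones, which gives the main result, Theorem~\ref{main}. Section~5 contains applications to duality theory, quartic polynomials and gradient systems. Quadratic programming is treated in Section~6, and some remaining problems are listed in Section~7.

\section{Canonical Duality, Complexity Classes, and Open Problem}

Let $V^*$ be the conjugate of $V$, and put $G(\varsigma)=A+\sum_k\varsigma_kB^k$ and $F(\varsigma)=f-\sum_k\varsigma_kb_k$. The critical points $\bar x$ of $\Pi$ correspond to the critical points $(\bar x,\bar\varsigma)$ of the total complementary function
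\[
\Xi(x,\varsigma)=\tfrac12\la x,G(\varsigma)x\ra-V^*(\varsigma)-\la x,F(\varsigma)\ra .
\]
If $G(\bar\varsigma)\succeq0$, then $\bar x$ is a global minimizer and there is no duality gap \cite{GS}. The triality theorem of \cite{GaoWu} relates primal and dual local extrema when $G(\bar\varsigma)\prec0$, under the assumption
\begin{itemize}
\item[(N)] The Hessian of $\Pi$ is nonsingular at every critical point.
\end{itemize}
Each of these criteria asserts that some point satisfies certain equations and matrix inequalities. The open problem is whether criteria of this kind, or any use of global optimization, can identify $\llm(\Pi)$ in general.

To make this precise, we consider formulas over $\R$ whose terms are built from variables and binary integers by $+,-,\times$. The class $\ER$ consists of the problems reducible to the truth of sentences $\exists x\,\Psi(x)$, where $x$ is a vector and $\Psi$ has no quantifiers. The class $\EAR$ is defined in the same way by sentences $\exists x\,\forall y\,\Psi(x,y)$, and $\AER$ is the class of complements. All reductions are deterministic polynomial-time many-one reductions in the bit model. One has
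\[
{\rm NP}\subseteq\ER\subseteq\EAR,\qquad \Sigma_2^p\subseteq\EAR\subseteq{\rm PSPACE}.
\]
The decision form of global polynomial optimization lies in $\ER$. For problems known to be complete at the second level, such as the Hausdorff distance of semialgebraic sets, see \cite{JKM,SS}.

The inequality $\llm(\Pi)\ge r$ says
\begin{equation}\label{member}
\exists x\ \exists\delta\ \forall x':\quad \delta>0\ \wedge\ \Pi(x)\ge r\ \wedge\ \big(|x'-x|^2<\delta\Rightarrow\Pi(x')\ge\Pi(x)\big).
\end{equation}
So it is in $\EAR$. Similar sentences express the existence of a local minimizer, a strict local minimizer, or an isolated point. Only hardness has to be proved.

Besides the basic dimension theory of semialgebraic sets \cite{BCR}, we use three published results.

\begin{itemize}
\item[(F1)] (Schaefer and \v{S}tefankovi\v{c} \cite{SS}.) For an integer polynomial $\varphi_0$ of bounded degree, it is $\EAR$-complete to decide the sentence
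\begin{equation}\label{sentence}
\exists x\in[0,1]^n\ \ \forall y\in[0,1]^m:\quad\varphi_0(x,y)\ne0 .
\end{equation}
\item[(F2)] (Quantifier elimination \cite[Theorem 14.16]{BPR}.) The set defined by a formula of length $L$ with at most four quantifier blocks is a Boolean combination of sign conditions on integer polynomials whose degrees and coefficient bit sizes are at most $2^{L^{O(1)}}$.
\item[(F3)] Let $S\ge0$ be a quartic polynomial on $\R^N$ with $S(z_0)=0$. Near $z_0$ one has $|\nabla S|\ge c\,S^{1-1/(4\cdot9^{N-1})}$ for some $c>0$ (D'Acunto and Kurdyka \cite{DK}). If the zero $z_0$ is isolated, then also $S(z)\ge c\,|z-z_0|^{3^N+1}$ near $z_0$ (Gwo\'zdziewicz \cite{Gw}).
\end{itemize}

We shall need explicit numbers that are small and generic. As in Koiran \cite{Koiran}, they come from repeated squaring. In any dimension $r$ put
\[
c^{(l)}=\big(2^{-2^{l}},\,2^{-2^{2l}},\dots,2^{-2^{rl}}\big).
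\]

\begin{lemma}\label{small}
There is a polynomial $\kappa$ such that the following hold for all $l\ge\kappa(L)$.
\begin{enumerate}
\item[(i)] Suppose a formula $\Psi(\eps)$ of length $L$ with at most four quantifier blocks holds for all sufficiently small $\eps>0$. Then it holds for $0<\eps\le2^{-2^l}$.
\item[(ii)] Suppose $\calL\subset\R^r\times\R^r$ has dimension at most $r$ and is defined by an existential formula of length $L$. Then $\{x\mid(x,c^{(l)})\in\calL\}$ is finite.
\end{enumerate}
\end{lemma}

\noindent\textbf{Proof.}
Let $D=2^l$. Choose $\kappa$ so that the polynomials supplied by (F2) below have degree less than $D$ and coefficients less than $2^D$ in absolute value. A nonzero univariate integer polynomial with such coefficients has no root in $(0,2^{-D}]$, because its lowest term dominates there. This gives (i).

For (ii), let $C$ be the set of $c\in\R^r$ over which the fibre of $\calL$ is infinite. Since $\dim\calL\le r$, the set $C$ has empty interior. A semialgebraic set is infinite exactly when it has a nonisolated point. So $C$ is defined by a formula of polynomial length with three blocks, and (F2) applies to it. The substitution $c_j=T^{D^{j-1}}$ sends distinct monomials of degree less than $D$ to distinct powers of $T$, and $T=2^{-D}$ gives $c^{(l)}$. Hence no nonzero polynomial in the description of $C$ vanishes at $c^{(l)}$. If $c^{(l)}$ were in $C$, it would therefore be an interior point. \hfill$\Box$

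\medskip
The coordinates of $c^{(l)}$ are never written in binary. They are among the variables of the system $2e_0=1$, $e_{j+1}=e_j^2$ $(0\le j<rl)$, which has exactly one solution. We adjoin this system whenever $c^{(l)}$ occurs in a formula or in a system of equations.

\section{Isolation Theory}

Fix a sentence (\ref{sentence}). Let $Y=\{y\in\R^{2m}\mid y_j^2+y_{m+j}^2=1,\ j=1,\dots,m\}$, and put $\varphi(x,y)=\varphi_0(x,y_1^2,\dots,y_m^2)$. Since $Y$ is compact, the set of \emph{witnesses}
\[
U=\{x\in(0,1)^n\mid\varphi(x,y)\ne0\ \ \forall y\in Y\}
\]
is open, and it is nonempty exactly when (\ref{sentence}) is true.

To produce an isolated point we must first reduce the candidates $x$ to finitely many. A grid will not do. The diameter of $U$ can be doubly exponentially small, while a system of polynomial size has only exponentially many isolated solutions. The candidates must therefore be adapted to $\varphi$, without using a universal quantifier. We take the critical points of a max-min problem. They are controlled by the following lemma, which is the classical isotropy property of generating families; compare \cite{DL}.

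\begin{lemma}\label{isotropic}
Let $M$ be a smooth algebraic submanifold of a Euclidean space and let $\Phi(x,\omega)$ be a polynomial on $\R^n\times M$. Then
\[
\calL=\{(x,\nabla_x\Phi(x,\omega))\mid x\in\R^n,\ \omega\text{ is a critical point of }\Phi(x,\cdot)\text{ on }M\}
\]
has dimension at most $n$.
\end{lemma}

\noindent\textbf{Proof.}
Partition the set of admissible pairs $(x,\omega)$ into finitely many smooth semialgebraic manifolds, and write $\xi=\nabla_x\Phi$. On each piece $d\Phi=\sum_i\xi_i\,dx_i$, and so $\sum_id\xi_i\wedge dx_i=0$. Thus the differential of $(x,\omega)\mapsto(x,\xi)$ maps every tangent space onto an isotropic subspace of $\R^{2n}$. Its rank is at most $n$, so the image of each piece has dimension at most $n$. \hfill$\Box$

\begin{theorem}[Finite Witness Theorem]\label{finite}
From (\ref{sentence}) one can compute in polynomial time a system of polynomial equations, in $x$ and further variables, whose real solution set $\calB$ has the following properties.
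\begin{enumerate}
\item $\calB$ is finite. At each of its points $x\in[0,1]^n$ and all coordinates lie in $[-2,2]$.
\item If $U\ne\emptyset$, then some point of $\calB$ has $x\in U$.
\end{enumerate}
\end{theorem}

\noindent\textbf{Proof.}
Put
\[
\Theta(x,y)=\varphi(x,y)^2\prod_{i=1}^nx_i(1-x_i),\qquad g(x)=\min_{y\in Y}\Theta(x,y).
\]
Then $U=\{x\in[0,1]^n\mid g(x)>0\}$. Let $M=\mathbb S^n\times Y^{n+1}$, where $\mathbb S^n$ is the unit sphere of $\R^{n+1}$. For $\omega=(\mu,y^0,\dots,y^n)\in M$ put
\[
\Phi(x,\omega)=\sum_{i=0}^n\mu_i^2\,\Theta(x,y^i).
\]
The manifold $M$ is a product of spheres, so its tangent spaces are spanned by the rotation fields $\omega_i\partial_j-\omega_j\partial_i$ of the factors. Criticality in $\omega$ is therefore a system of polynomial equations. Products are left unexpanded, so these equations and all those below have polynomial length.

\begin{itemize}\item A finite projection that contains a witness.\end{itemize}
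Let $\calL$ be as in Lemma~\ref{isotropic}, and let $c=c^{(l)}\in\R^n$. By Lemma~\ref{small}, a polynomially bounded $l$ ensures that
\[
E=\{x\mid(x,c)\in\calL\}
\]
is finite, and that $\max_{[0,1]^n}g>n2^{-2^l}$ whenever $U\neq\emptyset$.

Suppose $U\ne\emptyset$, and let $x^*$ maximize $g(x)-\la c,x\ra$ on $[0,1]^n$. Since $0\le\la c,x\ra\le n2^{-2^l}$, we have $g(x^*)>0$. So $x^*\in U$, and $x^*$ is interior to the cube. Let $Y^*$ be the set of minimizers of $\Theta(x^*,\cdot)$ on $Y$. By Danskin's formula, the directional derivative of $g-\la c,\cdot\ra$ at $x^*$ in a direction $d$ is $\min_{y\in Y^*}\la\nabla_x\Theta(x^*,y)-c,d\ra$. This is nonpositive for every $d$. By separation, $c$ lies in the convex hull of the compact set $\{\nabla_x\Theta(x^*,y)\mid y\in Y^*\}$; this is John's condition \cite{John}.

Carath\'eodory's theorem now gives $\omega^*\in M$ with all $y^i\in Y^*$ and $\nabla_x\Phi(x^*,\omega^*)=c$. The point $\omega^*$ minimizes $\Phi(x^*,\cdot)$ on $M$, so it is critical. Hence $x^*\in E\cap U$.

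\begin{itemize}\item A finite solution set.\end{itemize}
There may be infinitely many $\omega$ over a point of $E$. Let $z=(x,\omega)$ range over the whole ambient space $\R^r$. Let $h(z)$ be the sum of the squares of the equations which say that $\omega\in M$, that $\omega$ is critical, and that $\nabla_x\Phi=c$. The zero set of $h$ projects onto $E$.

Suppose $U\neq\emptyset$. Choose a closed ball $O\subset U$ centred at $x^*$ that contains no other point of $E$. On $O\times[-2,2]^{r-n}$ the function $h$ vanishes at an interior point and is positive on the boundary. For all small $c'$, the function $h-\la c',\cdot\ra$ therefore has an interior minimizer on this set. Thus the formula
\[
\forall c'\in[0,\eps]^r\ \ \exists z\in U\times[-2,2]^{r-n}:\quad\nabla h(z)=c'
\]
holds for all small $\eps>0$. Counting the definitions of $c$ and $U$, it has four quantifier blocks.

Apply Lemma~\ref{small}(i) to this formula and Lemma~\ref{small}(ii) to the graph of $\nabla h$. For a polynomially bounded $l'$, depending only on the lengths of the formulas, the set
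\[
\{z\in[0,1]^n\times[-2,2]^{r-n}\mid\nabla h(z)=c^{(l')}\}
\]
is finite, and it has a point with $x\in U$ if $U\ne\emptyset$. Finally, write the bounds as $x_i(1-x_i)=s_i^2$ and $4-\omega_j^2=\tilde s_j^{\,2}$ with new variables, and adjoin the squaring equations for $c$ and $c^{(l')}$. The solution set remains finite. \hfill$\Box$

\begin{theorem}[Isolation Theorem]\label{isolation}
From (\ref{sentence}) one can compute in polynomial time integer polynomials $q_1,\dots,q_r$ of degree at most two in $z\in\R^N$ with the following properties. Two coordinates of $z$ are named $t$ and $s$, and
\[
q_1=|z|^2-R^2,\qquad q_2=64t^2+s^2-1
\]
for an integer $R$. The common real zero set $Z$ satisfies:
\begin{enumerate}
\item If (\ref{sentence}) is true, then $Z$ has an isolated point at which $t=0$.
\item If (\ref{sentence}) is false, then $Z$ has no isolated point, and the points with $t\ne0$ are dense in $Z$.
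\end{enumerate}
In particular, it is $\EAR$-complete to decide whether a system of quadratic equations has an isolated real solution.
\end{theorem}

\noindent\textbf{Proof.}
We attach to each point of $\calB$ the cone over its counterexamples $y$. Choose $e\ge1$ at least as large as the degree of $\varphi$ in $y$. Add to the equations of $\calB$ the variables $t,s\in\R$ and $w\in\R^{2m}$, and the polynomial equations
\[
64t^2+s^2=1,\qquad w_j^2+w_{m+j}^2=t^2\quad(j=1,\dots,m),\qquad t^e\varphi(x,w/t)=0 .
\]
Over a point of $\calB$, the solutions with $t=0$ are $(t,s,w)=(0,\pm1,0)$. Those with $t\ne0$ have $w=ty$, where $y\in Y$ and $\varphi(x,y)=0$.

If the sentence is true, some point of $\calB$ has $x\in U$. Its fibre consists of the two points with $t=0$. They are isolated because $\calB$ is finite. If the sentence is false, every $x\in[0,1]^n$ has a $y\in Y$ with $\varphi(x,y)=0$. Then every solution lies on an ellipse $\{(t,s,ty)\mid64t^2+s^2=1\}$ inside its fibre. This gives both alternatives.

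To lower the degree, introduce a variable and a defining equation of degree at most two for each subexpression. The new solution set is the graph of a polynomial map over the old one. The old coordinates lie in $[-2,2]$ and the expressions have polynomial length. So we can compute an integer $R$ strictly larger than the norm of every solution. Add one more coordinate and the equation $|z|^2=R^2$. This replaces the solution set by two disjoint compact copies of itself, and both alternatives are preserved. \hfill$\Box$

\begin{remark}
The equations of $\calB$ do not say that the points $y^i$ are global minimizers, and most points of $\calB$ may fail to be witnesses. The universal quantifier is supplied afterwards, by the requirement of being isolated.
\end{remark}

\section{The Largest Local Minimum}

Put $S=\sum_iq_i^2$. This function does not yet serve our purpose, for two reasons. Every point of $Z$ minimizes $S$, whether it is isolated or not. Also, $S$ may have many local minimizers outside $Z$, over which we have no control.

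For the first difficulty we subtract a very high power of $t$, in a way that keeps the degree equal to four. Write $t_0=t$, take new variables $t_1,\dots,t_k$, and put
\begin{equation}\label{pdef}
p(z,t_1,\dots,t_k)=S(z)+\sum_{j=1}^kr_j^2+t_k^4-\tfrac18t_k^2,\qquad r_j=t_j-t_{j-1}^2 .
\end{equation}

\begin{lemma}\label{level}
One can compute a polynomially bounded $k$ with the following property. If (\ref{sentence}) is true, then $p$ has a strict local minimizer of value $0$. If it is false, then $p$ has no local minimizer of value $0$.
\end{lemma}

\noindent\textbf{Proof.}
Let $K=16^N$. Since $S$ is coercive and $K>4\cdot9^{N-1}$, (F3) and compactness show that for all small $\eps>0$
\begin{equation}\label{loj}
0<S(z)\le\eps\quad\Longrightarrow\quad|\nabla S(z)|\ge S(z)^{1-1/K}.
\end{equation}
The conclusion is equivalent to $S^2|\nabla S|^{2K}\ge S^{2K}$. By repeated squaring, (\ref{loj}) is therefore a universal formula of polynomial length. By Lemma~\ref{small}(i) we can choose $k$ so that (\ref{loj}) holds with $\eps=2^{-2^k}$ and
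\begin{equation}\label{kchoice}
2^{k+1}>(2k+4)K .
\end{equation}

\begin{itemize}\item Every critical point with $p=0$ has $t_k=0$.\end{itemize}
At such a point
\begin{equation}\label{zero}
S+\sum_jr_j^2=\tfrac18t_k^2-t_k^4\le\tfrac1{256}.
\end{equation}
So $|q_2|\le\frac1{16}$ and $|r_j|\le\frac1{16}$. It follows that $|t|\le\frac14$ and, by induction, $|t_j|\le\frac18$ for $j\ge1$. The criticality conditions give
\[
r_k=t_k\big(\tfrac18-2t_k^2\big),\qquad r_j=2t_jr_{j+1}\quad(1\le j<k),\qquad|\nabla S|=4|t\,r_1| .
\]
Hence $|r_j|\le|t_j|/8$ for $1\le j\le k$. As $t_{j-1}^2=t_j-r_j$, we obtain
\[
t_j\ge0,\qquad\tfrac12t_j\le t_{j-1}^2\le2t_j\quad(1\le j\le k),\qquad 2t_k\le|2t|^{2^k}.
\]
Suppose $t_k\ne0$, so that $t\ne0$. Since $|r_j|\le|r_{j+1}|/4$, we have $\sum_jr_j^2\le t_k^2/32$. Also $t_k^4\le t_k^2/64$. So (\ref{zero}) yields
\[
0<\tfrac1{16}t_k^2\le S\le t_k^2\le|2t|^{2^{k+1}}\le2^{-2^k}.
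\]
For $1\le j<k$ we have $t_j|r_j|=2t_j^2|r_{j+1}|\le4t_{j+1}|r_{j+1}|$. Therefore
\[
|t|\,|\nabla S|=4t^2|r_1|\le8t_1|r_1|\le8\cdot4^{k-1}t_k|r_k|\le4^{k+1}S .
\]
By (\ref{loj}), $|t|\le4^{k+1}S^{1/K}\le4^{k+1}|2t|^{a}$, where $a=2^{k+1}/K>1$. Divide by $|2t|$ and use $|2t|\le\frac12$. This gives $2^a\le4^{k+2}$, which contradicts (\ref{kchoice}).

\begin{itemize}\item The sentence is false.\end{itemize}
At a local minimizer of value $0$ we have $t_k=0$. Then (\ref{zero}) gives $S=0$ and $r_j=0$ for all $j$. So $z\in Z$ and $t_0=\dots=t_k=0$. By Theorem~\ref{isolation}, $z$ is a limit of points of $Z$ with $t\ne0$. At these points take $t_j=t^{2^j}$. Then $p=t_k^4-\frac18t_k^2<0$, a contradiction.

\begin{itemize}\item The sentence is true.\end{itemize}
Let $z_0$ be an isolated point of $Z$ with $t=0$. Near $(z_0,0)$ all $|t_j|\le\frac14$, so
\[
|t_j-t^{2^j}|\le|r_j|+\tfrac12|t_{j-1}-t^{2^{j-1}}|.
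\]
By the Cauchy--Schwarz inequality, $(t_k-t^{2^k})^2\le\frac43\sum_jr_j^2$. Hence $t_k^2\le2t^{2^{k+1}}+\frac83\sum_jr_j^2$, and
\[
p\ge S(z)-\tfrac14t^{2^{k+1}}+\tfrac23\sum_jr_j^2 .
\]
Here $|t|\le|z-z_0|$ and $2^{k+1}>3^N+1$. By (F3) the right side is positive on a punctured neighborhood of $(z_0,0)$. \hfill$\Box$

\medskip
For the second difficulty we must remove all local minimizers of nonzero value, of either sign, and keep those of value zero. We do this with the planar potential
\begin{equation}\label{H}
H(u,v)=(u^2+v^2-8u)^2+6u^2+14v^2 .
\end{equation}
It has a degenerate saddle point at $(7,0)$. A term $\eps v^2$ turns this saddle into a shallow well, and a small force in either direction destroys the well again.

\begin{lemma}\label{well}
There is an absolute constant $\rho>0$ such that for $|\nu|\le\rho$ and $0<\eps\le\rho$ the function
\[
H_{\nu,\eps}=H+\nu(u+v)^4+\eps v^2
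\]
has the following properties. If $|\nu|>\eps$, its only second-order point is $(0,0)$. If $\nu=0$, its second-order points are $(0,0)$ and $(7,0)$, and the Hessian is positive definite at both.
\end{lemma}

\noindent\textbf{Proof.}
With $\xi=u^2+v^2-8u$ we have $H_u=4\xi(u-4)+12u$ and $H_v=4v(\xi+7)$. On the line $v=0$, $H_u=4u(u-5)(u-7)$. If $\xi=-7$, then $H_u=0$ forces $u=7$ and $v=0$. So the critical points of $H$ are $(0,0)$, $(5,0)$ and $(7,0)$.

For $|\nu|\le\frac18$ the quartic part of $H_{\nu,\eps}$ is at least $\frac12(u^2+v^2)^2$. Hence its critical points are uniformly bounded, and as $\rho\to0$ they approach these three points. Near $(0,0)$ the function is strictly convex, and $(0,0)$ remains critical. Near $(5,0)$ there is no second-order point, since $H_{vv}(5,0)=-32$.

It remains to examine $(7,0)$. With $u=7+w$,
\[
H=343+(w^2+6w+v^2)^2-8w^2 .
\]
Since $H_{uu}(7,0)=56$, the equation $\partial_uH_{\nu,\eps}=0$ has locally a unique analytic solution $u=u(v,\nu)$. One finds $u(v,0)=7-\frac3{14}v^2+O(v^4)$. The second-order points near $(7,0)$ correspond to those of the reduced function
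\[
H_{\nu,\eps}(u(v,\nu),v)=\phi(v)+\nu\psi(v,\nu)+\eps v^2 .
\]
Here $\phi$ and $\psi$ are analytic, $\phi(v)=343-\frac27v^4+O(v^6)$, and $\psi(v,0)=(u(v,0)+v)^4$. In particular $\psi_v(0,0)\ne0$.

The second-order condition gives $v^2\le C_1(\eps+|\nu|)$. The first-order condition then gives
\[
|\nu|\le C_2\big(|v|^3+\eps|v|\big)\le C_3(\eps+|\nu|)^{3/2},
\]
with absolute constants $C_i$. For small $\rho$ the right side is at most $\frac12(\eps+|\nu|)$, so $|\nu|\le\eps$.

Now let $\nu=0$. A small critical point $v\ne0$ satisfies $2\eps=\frac87v^2+O(v^4)$. The second derivative there is $-\frac{16}7v^2+O(v^4)<0$. At $v=0$ the second derivative is $2\eps>0$. \hfill$\Box$

\begin{theorem}[Level Selection Theorem]\label{select}
Let $p=\sum_iq_i^2-\gamma$ on $\R^N$, where the $q_i$ are rational polynomials of degree at most two and $\gamma\in[0,1]$ is rational. Suppose a rational $\theta>0$ is given such that the quartic part of $p$ satisfies $p_4(z)\ge\theta|z|^4$. Then one can compute in polynomial time a function $\Pi$ of the form (\ref{P}), satisfying (H1) and (H2) with $A=0$ and $f=0$, for which the following hold with an injective affine map $\iota$ on $\R^N$.
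\begin{enumerate}
\item $\Pi$ is coercive and has exactly one zero $\bar x$, given by an explicit formula.
\item Every second-order point of $\Pi$ other than $\bar x$ is of the form $\iota(z)$ with $p(z)=0$.
\item If $p(z)=0$, then $\Pi(\iota(z))=1$. In this case $\iota(z)$ is a local minimizer (resp.\ a strict local minimizer) of $\Pi$ if and only if $z$ is one of $p$.
\end{enumerate}
\end{theorem}

\noindent\textbf{Proof.}
The identity
\[
H=\tfrac78(u^2+v^2-8u)^2+\tfrac18(u^2+v^2)\big((u-8)^2+v^2\big)+6u^2+6v^2
\]
writes $H$ as a positive combination of squares of polynomials that span the space with basis $u,v,u^2,uv,v^2$. So $H$ is a positive definite rational quadratic form in these five monomials. There is an absolute constant $\delta_0>0$ such that the same is true of $H-\delta'(u+v)^4$ for all rational $\delta'\in[0,\delta_0]$.

Let $\|p\|\ge\theta$ be the sum of the absolute values of the coefficients of $p$. At a critical point with $|z|\ge1$, the equation $\la z,\nabla p\ra=0$ gives $4\theta|z|^4\le3\|p\||z|^3$. Hence all critical values of $p$ are at most $\|p\|^5/\theta^4$ in absolute value. Choose a rational $\delta\in(0,\delta_0]$ of polynomial size with $\delta\|p\|^5/\theta^4\le\rho$. There are finitely many critical values. By Lemma~\ref{small}(i) we can therefore choose a polynomially bounded $l\ge1$ such that $2^{-2^l}\le\rho$ and
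\begin{equation}\label{gap}
\text{every critical value $\nu$ of $\delta p$ satisfies}\quad\nu=0\quad\text{or}\quad2^{-2^l}<|\nu|\le\rho .
\end{equation}

Let $P(w_0,w)=w_0^4\,p(w/w_0)$ be the homogenization of $p$. The variables of $\Pi$ are $x=(u,v,e_0,\dots,e_l,w)$ with $w\in\R^N$. Put $\eta_0=e_0-\frac12$ and $\eta_j=e_j-e_{j-1}^2$ for $j\ge1$, and define
\begin{equation}\label{Pi}
343\,\Pi(x)=H(u,v)+(e_lv)^2+\sum_{j=0}^l\eta_j^2+\delta P(u+v,w).
\end{equation}
With $\bar e_j=2^{-2^j}$, let $\bar x=(0,0,\bar e,0)$ and $\iota(z)=(7,0,\bar e,7z)$.

\begin{itemize}\item Proof of statement 1.\end{itemize}
The form $P+\gamma w_0^4$ is a sum of squares of quadratics. By the choice of $\delta$, the polynomial $H-\delta\gamma(u+v)^4$ is a positive definite form in the five monomials. After diagonalizing this form over $\mathbb Q$, we see that $\Pi$ is a positive rational combination of squares of quadratics. This is (H1) and (H2) with $A=0$ and $f=0$.

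A zero of $\Pi$ has $u=v=0$, $e=\bar e$ and $p_4(w)=0$, so $\bar x$ is the only zero. On a sublevel set, $u$, $v$ and all $\eta_j$ are bounded, and hence so is $e$. Then $w$ is bounded because $p_4$ is positive definite.

\begin{itemize}\item Proof of statement 2.\end{itemize}
Let $x$ be a second-order point. Criticality in $e$ gives $\eta_l=-e_lv^2$ and $\eta_j=2e_j\eta_{j+1}$ for $j<l$. Equivalently,
\[
e_l(1+v^2)=e_{l-1}^2,\qquad e_j(1-2\eta_{j+1})=e_{j-1}^2\quad(0<j<l),\qquad e_0(1-2\eta_1)=\tfrac12 .
\]
Downward induction shows that $e_j\ge0$ and $\eta_j\le0$ for all $j$. Upward induction then shows that $0<e_j\le\bar e_j$. Thus $\eps=e_l^2$ satisfies $0<\eps\le2^{-2^l}$. Moreover, $v=0$ implies $e=\bar e$.

Suppose first that $u+v=0$. Criticality in $w$ gives $\nabla p_4(w)=0$, so $w=0$ by Euler's identity. The last term of (\ref{Pi}) then has zero gradient and zero Hessian at $x$. So $(u,v)$ is a second-order point of $H_{0,\eps}$ with $u+v=0$. By Lemma~\ref{well}, $u=v=0$, and $x=\bar x$.

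Suppose next that $u+v\ne0$. Use $z=w/(u+v)$ in place of $w$ as a local coordinate. This preserves second-order points, and
\begin{equation}\label{chart}
343\,\Pi=\Big[H(u,v)+e_l^2v^2+\sum_j\eta_j^2\Big]+\delta\,p(z)\,(u+v)^4 .
\end{equation}
So $z$ is a critical point of $p$, and $(u,v)\ne(0,0)$ is a second-order point of $H_{\nu,\eps}$ with $\nu=\delta p(z)$. By (\ref{gap}) and Lemma~\ref{well}, $\nu=0$ and $(u,v)=(7,0)$. Hence $x=\iota(z)$ and $p(z)=0$.

\begin{itemize}\item Proof of statement 3.\end{itemize}
At $(7,0,\bar e)$ the bracket in (\ref{chart}) has value $343$ and zero gradient. Its Hessian is block diagonal in $(u,v)$ and $e$. The first block is positive definite by Lemma~\ref{well}, and the second because $e\mapsto\eta$ is a diffeomorphism. So the bracket has a strict local minimum there. If $p(z)=0$ and $z$ is a (strict) local minimizer of $p$, then (\ref{chart}) shows that $\iota(z)$ is one of $\Pi$. The converse follows by fixing $(u,v,e)$. \hfill$\Box$

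\medskip
We can now state the main result.

\begin{theorem}[Largest Local Minimum Theorem]\label{main}
For problem $(\calP)$ under (H1) and (H2), and rational $r$, deciding whether $\llm(\Pi)\ge r$ is $\EAR$-complete.

More precisely, suppose that $A=0$, $f=0$, and that $\Pi$ is coercive with exactly one zero $\bar x$, which is known. It is $\EAR$-hard to distinguish between the following two cases.
\begin{enumerate}
\item $\Pi$ has a strict local minimizer of value $1$, and $\llm(\Pi)=1$.
\item The point $\bar x$ is the only local minimizer of $\Pi$, so that $\llm(\Pi)=0$.
\end{enumerate}
\end{theorem}

\noindent\textbf{Proof.}
Membership is (\ref{member}). Given a sentence (\ref{sentence}), form $p$ as in Lemma~\ref{level}. Since $t_k^4-\frac18t_k^2=(t_k^2-\frac1{16})^2-\frac1{256}$, it has the form required by Theorem~\ref{select}, with $\gamma=\frac1{256}$. Its quartic part is at least $|z|^4+\sum_{j=1}^kt_j^4$, so we may take $\theta=1/(k+1)$.

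By Theorem~\ref{select}, the spurious local minimizers of the resulting $\Pi$ all have value $1$. They correspond exactly to the local minimizers of $p$ of value $0$, and strictness is preserved. By Lemma~\ref{level}, a true sentence gives case~1 and a false sentence gives case~2. \hfill$\Box$

\begin{remark}
In these instances $(\bar x,0)$ is a critical point of $\Xi$ and $G(0)=0\succeq0$. So the criterion of Gao and Strang settles the global problem at once. All of the difficulty lies in the local one. Read in the opposite direction, the theorem says that the absence of spurious local minimizers in a least squares problem with quadratic residuals is $\AER$-complete.
\end{remark}

\section{Applications}

We first answer the open problem of Section~2.

\begin{corollary}[Limits of Duality and Perturbation]\label{limits}
Consider coercive problems $(\calP)$ satisfying (H1) and (H2). Unless $\EAR=\AER$, none of the following exists.
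\begin{enumerate}
\item A polynomial-time algorithm, with an oracle for $\ER$, that computes $\llm(\Pi)$ with error less than $\frac12$.
\item A polynomial-time construction of a system of polynomial equations, inequalities and matrix inequalities that is solvable exactly when $\Pi$ has a spurious local minimizer, or exactly when it has none.
\item A polynomial-time construction of a problem $\Pi'$ that satisfies (N) and $|\llm(\Pi')-\llm(\Pi)|<\frac12$.
\end{enumerate}
\end{corollary}

\noindent\textbf{Proof.}
A problem decided in polynomial time with an $\ER$ oracle lies in $\EAR$. One guesses the run, and verifies the positive answers existentially and the negative answers universally. Its complement is decided in the same way, so it also lies in $\AER$. It therefore suffices to show that each item separates the two cases of Theorem~\ref{main} with such an oracle.

This is clear for item~1. It holds for item~2 because a matrix is positive semidefinite exactly when it equals $CC^T$ for some $C$. Under (N) the local minimizers are the second-order points, so in item~3 the condition $\llm(\Pi')>\frac12$ is existential. \hfill$\Box$

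\begin{remark}
The corollary does not conflict with the theorems of \cite{GaoWu}, which assume (N). It shows that this assumption lowers the complexity by a whole level, and that no efficient perturbation can be relied on to enforce it. A small perturbation keeps a local minimizer near each strict one, but it may also create new ones.
\end{remark}

Next we give the exact complexity of three problems whose NP-hardness is due to Ahmadi and Zhang \cite{AZ1,AZ2}.

\begin{theorem}[Existence of Local Extrema]\label{quartic}
For rational polynomials of degree four, it is $\EAR$-complete to decide whether there is a local minimizer. The same holds for strict local minimizers, local maximizers and strict local maximizers. The existence of a second-order point is $\ER$-complete.
\end{theorem}

\noindent\textbf{Proof.}
Membership is clear in each case. For $\Pi$ as in (\ref{Pi}), take a new variable $\tau$ and put
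\[
\tilde\Pi(x,\tau)=\Pi(x)+\tau^2(u-1).
\]
At a critical point with $\tau\ne0$ we have $u=1$. Then $\tilde\Pi_{\tau\tau}=0$ and $\tilde\Pi_{\tau u}\ne0$, so the Hessian is indefinite. Hence the second-order points of $\tilde\Pi$ are the points $(x,0)$, where $x$ is a second-order point of $\Pi$ with $u\ge1$. This excludes $\bar x$ and keeps all the others, at which $u=7$. At these points local minimality and strictness are the same for $\Pi$ and $\tilde\Pi$. Theorem~\ref{main} now gives the claims for minimizers, and a change of sign gives those for maximizers.

It is $\ER$-complete to decide whether quadratic equations $q_i=0$ have a solution in the unit ball \cite{Schaefer}. With a slack variable we may assume that $q_1=|z|^2-1$. Apply Theorem~\ref{select} to $p=\sum_iq_i^2$. The corresponding $\tilde\Pi$ has a second-order point exactly when $p$ has a zero. \hfill$\Box$

\begin{remark}
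For a real analytic potential, an equilibrium of the gradient flow is Lyapunov stable exactly when it is a local minimizer. It is asymptotically stable exactly when it is a strict local minimizer \cite{AK}. So the existence of a stable equilibrium of a cubic gradient system, in either sense, is $\EAR$-complete.
\end{remark}

\section{Quadratic Programming}

With a quadratic objective and linear constraints, the relevant points can be taken rational. The same rise by one level then occurs in the ordinary polynomial hierarchy. The proof adds a layer of Boolean choices to the reduction of Ahmadi and Zhang \cite{AZ1}. It is in the spirit of Conitzer's theorem on evolutionarily stable strategies \cite{Conitzer}.

\begin{theorem}[Local Minimizers of Quadratic Programs]\label{qp}
The following problems are $\Sigma_2^p$-complete.
\begin{enumerate}
\item Decide whether a quadratic function has a local minimizer on a polyhedron.
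\item Decide whether its largest local minimum on a polytope is at least a given rational number.
\end{enumerate}
\end{theorem}

\noindent\textbf{Proof.}
\begin{itemize}\item Membership.\end{itemize}
A KKT point of a quadratic program is a local minimizer exactly when the Hessian is copositive on the critical cone \cite{Contesse}. This cone depends only on the active set and the support of a multiplier. The KKT pairs with given active set and support are described by linear equations and strict linear inequalities. If there is one, there is therefore a rational one of polynomial size. They all have the same objective value, being stationary on the same affine subspace. We guess such a pair and test copositivity, which is in coNP \cite{Vavasis}.

\begin{itemize}\item Hardness of the first problem.\end{itemize}
Let $\Gamma(x,x')$ be a 3-CNF formula with $k\ge2$ clauses. It is $\Sigma_2^p$-complete to decide whether $\Gamma(x,\cdot)$ is unsatisfiable for some $x\in\{0,1\}^n$ \cite{Wrathall}. Form a graph on the occurrences of literals, joining two occurrences if they are in the same clause or are opposite. Let $E$ be its adjacency matrix, let $J$ be the all-ones matrix, and put $Q=(k-\frac12)(I+E)-J$.

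For an occurrence $j$ of $x_i$ put $\ell_j(x)=1-x_i$. For an occurrence of $\neg x_i$ put $\ell_j(x)=x_i$, and otherwise put $\ell_j=0$. For Boolean $x$, call $j$ \emph{available} if $\ell_j(x)=0$. Then $\Gamma(x,\cdot)$ is satisfiable exactly when there are $k$ independent available vertices. Consider
\[
q(x,y)=\sum_ix_i(1-x_i)+\sum_j\ell_j(x)y_j+y^TQy,\qquad x\in[0,1]^n,\quad y\ge0 .
\]

Let $(x,y)$ be a local minimizer. By strict concavity in each $x_i$, the vector $x$ is Boolean. Suppose that $y\ne0$, with support $T$. The function $q(x,\lambda y)=a\lambda+b\lambda^2$ has $a\ge0$ and a local minimum at $\lambda=1$, so $a=b=0$. Thus all vertices of $T$ are available, and $y_T$ is an unconstrained local minimizer of the form $Q_T$. This gives $Q_T\succeq0$ and $Q_Ty_T=0$.

It follows that $I+E_T\succeq0$. This is the Gram matrix of unit vectors that are pairwise equal or orthogonal, so $T$ induces a disjoint union of cliques. The equation $Q_Ty_T=0$ says that each clique carries the fraction $1/(k-\frac12)$ of $\sum_jy_j$. The number of cliques would be $k-\frac12$, which is impossible. Hence $y=0$.

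If $k$ available vertices are independent, their indicator vector is a direction of descent at $(x,0)$. Otherwise we use the theorem of Motzkin and Straus \cite{MS}: the minimum of $y^T(I+E)y$ on the simplex is the reciprocal of the independence number. It shows that $Q$ is strictly copositive on the available coordinates. Near $(x,0)$ each other coordinate has $\ell_j\ge\frac12$, and its linear term dominates all terms of $y^TQy$ in which it occurs. So $(x,0)$ is a strict local minimizer. Thus $q$ has a local minimizer exactly when some $\Gamma(x,\cdot)$ is unsatisfiable.

\begin{itemize}\item Hardness of the second problem.\end{itemize}
Add the constraint $\sigma:=\sum_jy_j\le1$ to obtain a polytope $\Omega$. Compute $C\ge1$ with $|q|\le C$ on $\Omega$. On the pyramid $\{(\lambda,\lambda z)\mid0\le\lambda\le1,\ z\in\Omega\}$ consider
\[
\hat q=\lambda^2q(z)+\lambda(1-\lambda)(1-4C\sigma)-6C(1-\lambda)^2 .
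\]
This is a quadratic function of $(\lambda,\lambda z)$, and it is strictly concave in $\lambda$ for fixed $z$. So the apex, of value $-6C$, is the unique global minimizer. Any other local minimizer has $\lambda=1$, with $z$ a local minimizer of $q$ on $\Omega$.

At $\lambda=1$ we have $\partial_\lambda\hat q=2q-1+4C\sigma$. This is positive if $\sigma=1$, which excludes those points. The local minimizers of $q$ with $\sigma<1$ are the ones found above. There $q=\sigma=0$ and $\partial_\lambda\hat q=-1$, so they are local minimizers of $\hat q$. Hence the largest local minimum is $0$ if some $\Gamma(x,\cdot)$ is unsatisfiable, and $-6C$ otherwise. \hfill$\Box$

\section{Concluding Remarks}

Triality theory treats the global minimum and the largest local minimum side by side. We have shown that the first lies in $\ER$ while the second is $\EAR$-complete, already for sums of squares of quadratics. The existence of local minimizers of quartics and the existence of isolated real zeros have the same complexity. Thus these problems are strictly harder than global optimization unless the real hierarchy collapses. Two steps of the proof may be useful elsewhere. Theorem~\ref{finite} restricts the outer quantifier of a sentence to a finite algebraic set. Theorem~\ref{select} removes every local minimizer of a least squares problem except those at one prescribed level, at the cost of one new global minimizer.

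Some questions remain. The hard quartics have degenerate critical points and doubly exponentially shallow wells, and the number $m$ of measures grows with $n$. The results therefore say nothing about typical instances or about fixed $m$. The reductions also use the bit size of the data through Lemma~\ref{small}, so the problem of isolated points remains open in the Blum--Shub--Smale model with arbitrary real input. Finally, it would be of interest to know whether Theorem~\ref{main} holds for the energies of Euclidean distance geometry, in which every measure is a squared distance.

\begin{thebibliography}{99}

\bibitem{AK} Absil, P.-A., Kurdyka, K.: On the stable equilibrium points of gradient systems. \emph{Systems Control Lett.} 55, 573--577 (2006).

\bibitem{AZ1} Ahmadi, A.A., Zhang, J.: On the complexity of finding a local minimizer of a quadratic function over a polytope. \emph{Math. Program.} 195, 783--792 (2022).

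\bibitem{AZ2} Ahmadi, A.A., Zhang, J.: Complexity aspects of local minima and related notions. \emph{Adv. Math.} 397, 108119 (2022).

\bibitem{BPR} Basu, S., Pollack, R., Roy, M.-F.: \emph{Algorithms in Real Algebraic Geometry}, 2nd ed. Springer (2006).

\bibitem{BCR} Bochnak, J., Coste, M., Roy, M.-F.: \emph{Real Algebraic Geometry}. Springer (1998).

\bibitem{BC} B\"urgisser, P., Cucker, F.: Exotic quantifiers, complexity classes, and complete problems. \emph{Found. Comput. Math.} 9, 135--170 (2009).

\bibitem{Landscape} The computational landscape of constrained cubic regularization and quadratic programming. Preprint, arXiv:2612.28880 (2026).

\bibitem{Conitzer} Conitzer, V.: The exact computational complexity of evolutionarily stable strategies. \emph{Math. Oper. Res.} 44, 783--792 (2019).

\bibitem{Contesse} Contesse, L.: Une caract\'erisation compl\`ete des minima locaux en programmation quadratique. \emph{Numer. Math.} 34, 315--332 (1980).

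\bibitem{DK} D'Acunto, D., Kurdyka, K.: Explicit bounds for the {\L}ojasiewicz exponent in the gradient inequality for polynomials. \emph{Ann. Polon. Math.} 87, 51--61 (2005).

\bibitem{DL} Drusvyatskiy, D., Lewis, A.S.: Semi-algebraic functions have small subdifferentials. \emph{Math. Program.} 140, 5--29 (2013).

\bibitem{GS} Gao, D.Y., Strang, G.: Geometric nonlinearity: potential energy, complementary energy, and the gap function. \emph{Quart. Appl. Math.} 47, 487--504 (1989).

\bibitem{GaoWu} Gao, D.Y., Wu, C.: Triality theory for general unconstrained global optimization problems. arXiv:1104.2970.

\bibitem{Gw} Gwo\'zdziewicz, J.: The {\L}ojasiewicz exponent of an analytic function at an isolated zero. \emph{Comment. Math. Helv.} 74, 364--375 (1999).

\bibitem{John} John, F.: Extremum problems with inequalities as subsidiary conditions. In: \emph{Studies and Essays Presented to R. Courant}, 187--204. Interscience (1948).

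\bibitem{JKM} Jungeblut, P., Kleist, L., Miltzow, T.: The complexity of the Hausdorff distance. \emph{Discrete Comput. Geom.} 71, 177--213 (2024).

\bibitem{Koiran} Koiran, P.: The real dimension problem is ${\rm NP}_{\R}$-complete. \emph{J. Complexity} 15, 227--238 (1999).

\bibitem{MS} Motzkin, T.S., Straus, E.G.: Maxima for graphs and a new proof of a theorem of Tur\'an. \emph{Canad. J. Math.} 17, 533--540 (1965).

\bibitem{MK} Murty, K.G., Kabadi, S.N.: Some NP-complete problems in quadratic and nonlinear programming. \emph{Math. Program.} 39, 117--129 (1987).

\bibitem{Nie} Nie, J.: The hierarchy of local minimums in polynomial optimization. \emph{Math. Program.} 151, 555--583 (2015).

\bibitem{PV} Pardalos, P.M., Vavasis, S.A.: Open questions in complexity theory for numerical optimization. \emph{Math. Program.} 57, 337--339 (1992).

\bibitem{Schaefer} Schaefer, M.: Realizability of graphs and linkages. In: \emph{Thirty Essays on Geometric Graph Theory}, 461--482. Springer (2013).

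\bibitem{SS} Schaefer, M., \v{S}tefankovi\v{c}, D.: Beyond the existential theory of the reals. \emph{Theory Comput. Syst.} 68, 195--226 (2024).

\bibitem{Vavasis} Vavasis, S.A.: Quadratic programming is in NP. \emph{Inform. Process. Lett.} 36, 73--77 (1990).

\bibitem{Wrathall} Wrathall, C.: Complete sets and the polynomial-time hierarchy. \emph{Theoret. Comput. Sci.} 3, 23--33 (1976).

\end{thebibliography}
\end{document}
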